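# Aggregation of Ridge and Affine Estimators in Supremum Norm for the Gaussian Functional Concurrent Model: the Optimal Factor is Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely an estimator can imitate, in supremum norm, the best ridge estimator in the functional concurrent model. The noise is Gaussian with known law, and risks are conditional on the covariates. When the least squares estimator is continuous and vanishes at infinity, we construct an estimator with two properties. Its risk never exceeds that of least squares. Its risk is also at most $2+\eta$ times the best ridge risk, plus a constant times the largest pointwise standard deviation of least squares. Here $\eta>0$ is arbitrary, and the constant depends only on $\eta$ and on the moment defining the risk. No factor below 2 is possible, even without the first property. The upper bound follows from a theorem on countable families of affine estimators with bounded pointwise variances, which holds in every separable Banach space with the factor 10. For arbitrary designs, an explicit functional regularization parameter attains the factor $2+\eta$ with a different remainder.

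**Keywords:** ridge regression; functional data; concurrent model; supremum norm; oracle inequality; aggregation.

## 1 Introduction

The Functional Concurrent Model (FCM) relates two random functions through

$$Y(t)=\beta(t)X(t)+\epsilon(t). \tag{1}$$

Manrique et al. [2015] introduced a ridge estimator of $\beta$ and studied its consistency in supremum norm. They recalled the theorem of Hoerl and Kennard [1970], by which some ridge estimator is always better than least squares in classical regression, and they left the choice of the regularization parameter open. Manrique et al. [2018] later obtained rates of convergence and studied practical choices of constant and functional parameters.

The parameter of Hoerl and Kennard depends on the unknown coefficient. This raises two questions. How close can an estimator come to the best ridge estimator? Can it do so without ever being worse than least squares?

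Both questions are well understood for quadratic loss. James and Stein [1961] and George [1986] improved on least squares by shrinking towards one or several targets. Oracle inequalities with leading factor 1, or arbitrarily close to 1, were proved for ordered smoothers (Kneip [1994]), projections (Leung and Barron [2006]) and affine estimators (Dalalyan and Salmon [2012]; Bellec [2018]; see also Peng [2026]). These results use the Euclidean structure of the loss.

Less is known for other norms. Brown [1966] proved that least squares is inadmissible in dimension at least three for a wide class of losses, but without an oracle bound. Goldenshluger [2009] selects among fixed candidates in $L_q$ norms, including $q=\infty$, with the factor 3. Goldenshluger and Lepski [2013] treat linear estimators, with bounds written in terms of biases and majorants of the noise. For fixed densities in total variation, Bousquet et al. [2019] showed that the optimal factor drops from 3 to 2 if the output may lie outside the family.

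This paper answers both questions in supremum norm, for Gaussian noise with known law. Let $R$ be the risk given the covariates, $\hat\beta_\lambda$ the ridge estimator, and $\sigma$ the largest pointwise standard deviation of the least squares estimator $\hat\beta_0$. If $\hat\beta_0$ is continuous and vanishes at infinity, one estimator $\hat\beta$ satisfies

$$R(\hat\beta,\beta)\le\min\Big\{R(\hat\beta_0,\beta),\ (2+\eta)\inf_{0\le\lambda\le\infty}R(\hat\beta_\lambda,\beta)+C\sigma\Big\}\quad\text{for every }\beta. \tag{2}$$

The constant $C$ does not depend on the sample size, the covariates or the noise covariance. The factor 2 cannot be lowered, even if the first term of the minimum is given up.

We deduce (2) from Theorem 3.1, which concerns affine estimators that need not be ordered, symmetric or commuting. To our knowledge, neither the optimal factor for this problem nor its compatibility with an exact comparison to least squares was known. Section 4 treats the designs for which least squares is unbounded or undefined.

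## 2 General Hypotheses and Estimators

Let $I$ be a closed subset of $\mathbb R$, such as the line, a compact interval or a grid. The space $C_0(I)$ of continuous functions vanishing at infinity carries the supremum norm $\|\cdot\|$. For a random function or variable $V$ we write $\|V\|_q=(\mathbb E\|V\|^q)^{1/q}$. We observe $(X_i,Y_i)_{i=1,\dots,n}$ from (1).

**General Hypotheses of FCM**

$(H1_{FCM})$ The covariates $X_i\in C_0(I)$ are independent of the noises. We condition on them and treat them as fixed.

$(H2_{FCM})$ $\beta\in C_0(I)$.

$(H3_{FCM})$ The $\epsilon_i$ are i.i.d. centered Gaussian elements of $C_0(I)$ with known law.

We fix $p\ge1$ and define the risk of an estimator $\delta$ by $R(\delta,\beta)=\|\delta-\beta\|_p$.

**The Estimators**

With $S=\sum_i X_i^2$, the ridge estimator is

$$\hat\beta_\lambda=\frac{\sum_i X_iY_i}{S+\lambda}=A_\lambda\beta+N_\lambda,\qquad A_\lambda=\frac S{S+\lambda},\qquad N_\lambda=\frac{\sum_iX_i\epsilon_i}{S+\lambda}.$$

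We set $\hat\beta_\infty=0$. If the error of an estimator is $N-\mu$, with $\mu$ deterministic and $N$ centered Gaussian, then symmetry and the triangle inequality give

$$\max\{\|\mu\|,\|N\|_p\}\le\|N-\mu\|_p. \tag{3}$$

**Gaussian Tools**

Let $Z$ be a centered Gaussian element of a separable Banach space, with Cameron–Martin space $(H,|\cdot|_H)$. We use the following standard facts (Bogachev [1998]; Ledoux [1996]).

*(G1)* The unit ball of $H$ is compact in the Banach space. The maximum of a continuous linear functional on this ball is its standard deviation under the law of $Z$.

*(G2)* If $(e_k)$ is an orthonormal basis of $H$, then $Z=\sum_k g_ke_k$ almost surely and in every $L^q$, with independent standard normal $g_k$. A Borel set invariant under translations by $H$ has probability 0 or 1.

*(G3)* Say that $F(Z)$ is $\ell$-Lipschitz if $F$ is real, Borel, and $|F(f+h)-F(f)|\le\ell|h|_H$ for all $f$ and all $h\in H$. Then, for $u\ge0$ and $q\ge1$,

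$$\mathbb P(F(Z)-\mathbb EF(Z)>u)\le e^{-u^2/(2\ell^2)},\qquad \|(F(Z)-\mathbb EF(Z)-u)_+\|_q\le C_q\,\ell\, e^{-u^2/(2q\ell^2)}.$$

## 3 Finite-Sample Properties

**Theorem 3.1.** *Assume the general hypotheses and the following ones.*

*(A1) $S>0$ on $I$, and $Z:=N_0$ belongs to $C_0(I)$ almost surely. We write $y=\hat\beta_0=\beta+Z$ and $m=\|Z\|_p$.*

*(A2) $T_j=A_jy+b_j$ is a finite or countable family of estimators, where $A_j$ is a bounded linear operator on $C_0(I)$ and $b_j\in C_0(I)$. The standard deviations of $Z(t)$ and $(A_jZ)(t)$ are at most $\tau$ for all $t$ and $j$.*

*(A3) The weights $\omega_j>0$ satisfy $\sum_j\omega_j\le1$.*

*Then for every $\eta>0$ there is an estimator $\hat\beta$, a function of $y$, such that for every $\beta\in C_0(I)$*

$$R(\hat\beta,\beta)\le m, \tag{4}$$

$$R(\hat\beta,\beta)\le\inf_j\Big\{(2+\eta)R(T_j,\beta)+C\tau\sqrt{\log(e/\omega_j)}\Big\}. \tag{5}$$

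*The constant $C$ depends only on $p$ and $\eta$.*

The proof has four steps. Step 1 builds a pilot estimator with the factor 2. Step 2 uses a reflection of the noise to find a band in which every function is almost as good as $y$. Forcing the pilot into this band leaves a small excess over $m$. Step 3 constructs shrinkage estimators whose gains pay for this excess at every $\beta$, and Step 4 combines them.

**Proof.** Fix $\gamma\in(0,1/10]$ with $2/(1-2\gamma)\le2+\eta$. All constants below depend only on $p$ and $\gamma$. Put

$$x_j=\sqrt{\log(e/\omega_j)},\quad a_j=\|A_jZ\|_p,\quad R_j=R(T_j,\beta),\quad \xi_j=\beta-T_j,\quad U_j=y-T_j=Z+\xi_j.$$

The symbol $\mathcal O_j$ denotes any nonnegative random variable with $\|\mathcal O_j\|_p\le C\tau x_j$. By (3) and *(G3)*,

$$a_j\le R_j,\qquad \|\xi_j\|\le R_j+\mathcal O_j,\qquad \|Z\|\le m+\mathcal O_j. \tag{6}$$

Let $C_0\ge1$ be a constant, chosen in Step 3. If $m\le C_0\tau$, take $\hat\beta=y$. Otherwise define

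$$J=\{j:\ a_j\le(\tfrac12-\gamma)m,\ \ \tau x_j\le m\}.$$

This set is finite and does not depend on $\beta$. Call $j$ *good* if $j\in J$ and $R_j\le(\frac12-\gamma)m$. For an index that is not good, the corresponding bound in (5) follows from (4). In particular, we take $\hat\beta=y$ if $J$ is empty. From now on all indices belong to $J$.

***Step 1: a pilot estimator.*** We construct a randomized estimator $\tilde\beta$ such that

$$\|\tilde\beta-\beta\|\le2(1+\gamma)R_j+\mathcal O_j\quad\text{for all }j. \tag{7}$$

We split the observation by adding noise (see Nemirovski [2000]), compare candidates in pairs as in Goldenshluger [2009], and leave the family as in Bousquet et al. [2019].

Simulate an independent copy $Z'$ of $Z$. The functions $y^+=y+\gamma Z'$ and $y^-=y-Z'/\gamma$ are jointly Gaussian and uncorrelated, hence independent. The candidates $T_j^+=A_jy^++b_j$ satisfy

$$\|T_j^+-\beta\|\le\|\xi_j\|+\gamma\|A_jZ'\|\le(1+\gamma)R_j+\mathcal O_j. \tag{8}$$

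Let $t_{ij}=t_{ji}$ be the first point of a fixed dense sequence in $I$ at which $|T_i^+-T_j^+|\ge\|T_i^+-T_j^+\|-\tau$. Put $q_j=2\tau x_j/\gamma$ and

$$\Xi=\max_{i,j}\big(|(y^--\beta)(t_{ij})|-q_i-q_j\big)_+.$$

Given $y^+$, each $(y^--\beta)(t_{ij})$ is centered normal with variance at most $2\tau^2/\gamma^2$. Therefore

$$\mathbb P(\Xi>u)\le2e^{-\gamma^2u^2/(4\tau^2)}\sum_{i,j}e^{-x_i^2-x_j^2}\le e^{-\gamma^2u^2/(4\tau^2)},$$

and $\|\Xi\|_p\le C\tau$. Define the observable radii

$$\ell_j=\tau+2q_j+\max_i\big(|(y^--T_j^+)(t_{ij})|-q_i-q_j\big)_+.$$

The triangle inequality at the points $t_{ij}$ gives

$$\|T_i^+-T_j^+\|\le\ell_i+\ell_j,\qquad \ell_j\le\|T_j^+-\beta\|+\tau+2q_j+\Xi. \tag{9}$$

By the first inequality, $\max_i(T_i^+-\ell_i)\le\min_i(T_i^++\ell_i)$ on $I$. Let $\tilde\beta$ be the pointwise median of these two functions and of 0. Then $\tilde\beta\in C_0(I)$ and $\|\tilde\beta-T_j^+\|\le\ell_j$ for every $j$. Now (7) follows from (8) and (9).

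***Step 2: a reflection.*** For a constant $L$, define

$$c_j=\tfrac12(y+T_j),\qquad \rho_j=m-a_j-\tfrac12\|U_j\|-L\tau x_j.$$

The number $\rho_j$ may be negative. We claim that, for $L$ large enough, there are variables $W_j\ge0$ with

$$\|c_j-\beta\|+\rho_j\le\|Z\|+W_j,\qquad \|W_j\|_{2p}\le\frac{\gamma^2}{64}\,\omega_j\tau, \tag{10}$$

and that

$$\|c_j-\beta\|-\rho_j\le2R_j+\mathcal O_j. \tag{11}$$

With $\mu_j=\mathbb E\xi_j$ we have $U_j=\mu_j+(Z-A_jZ)$. Its reflection $U_j'=\mu_j-(Z-A_jZ)$ has the same law, and

$$c_j-\beta=A_jZ-\tfrac12U_j'.$$

So the first inequality in (10) holds with $W_j=(\Delta_j-L\tau x_j)_+$, where

$$\Delta_j=\tfrac12(\|U_j'\|-\|U_j\|)+(\|A_jZ\|-a_j)+(m-\|Z\|).$$

The variable $\Delta_j$ is $4\tau$-Lipschitz, and $\mathbb E\Delta_j\le m-\mathbb E\|Z\|\le C_1\tau$. For $L\ge2C_1$, *(G3)* gives $\|W_j\|_{2p}\le C\tau\exp(-L^2x_j^2/(256p))$, with $C$ independent of $L$. Since $e^{-x_j^2}=\omega_j/e$, a large $L$ yields (10).

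Next, $2(c_j-\beta)=Z-\xi_j$ and $U_j=Z+\xi_j$. The left side of (11) is thus at most $\|Z\|-m+\|\xi_j\|+a_j+L\tau x_j$, and (11) follows from (6).

***Step 3: shrinkage towards a convex set.*** For deterministic $u\in C_0(I)$, let

$$\psi(u)=\|Z+u\|_p-m.$$

This function is convex, even and 1-Lipschitz for $\|\cdot\|$, and $\psi(0)=0$. We shall use two further properties:

$$\mathbb E\,\psi(\gamma Z')\le\gamma^2m/2,\qquad \psi(h)\le\sqrt p\,\tau|h|_H^2\quad(h\in H). \tag{12}$$

The first follows from Jensen's inequality and $\|Z+\gamma Z'\|_p=\sqrt{1+\gamma^2}\,m$. For the second, write $h=re_1$ with $|e_1|_H=1$, and $Z=g_1e_1+Z''$ with $Z''$ independent of $g_1$. Let $g'$ be a further independent standard normal variable. Symmetry and Jensen's inequality give

$$\|Z+h\|_p=\|Z+\operatorname{sign}(g')h\|_p\le\|Z+\sqrt{\pi/2}\,g'h\|_p=\big\|Z''+\sqrt{1+\pi r^2/2}\;g_1e_1\big\|_p.$$

The last term is at most $m+\frac\pi4r^2\|g_1\|_p\,\tau\le m+\sqrt p\,\tau r^2$, which proves (12).

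Introduce the closed convex sets

$$K=\{u:\ \|u\|\le2m,\ \psi(\gamma u)\le\gamma m/2\},\qquad \mathcal C_j=\{f:\ f-A_jf-b_j\in K\},$$

and put $P_j=\mathbb P(y\in\mathcal C_j)=\mathbb P(U_j\in K)$.

Suppose that $j$ is good. Then $\mathbb E\|U_j\|\le3m/2$, and by (12)

$$\mathbb E\,\psi(\gamma U_j)/\gamma\le\gamma m/2+R_j\le(1-\gamma)m/2.$$

Both $\|U_j\|$ and $\psi(\gamma U_j)/\gamma$ are $2\tau$-Lipschitz, so $1-P_j\le2\exp(-\gamma^2m^2/(32\tau^2))$. Since $\|Z\|_{2p}\le Cm$, Hölder's inequality gives

$$\|Z\|\,\mathbf 1\{y\notin\mathcal C_j\}=\mathcal O_j\quad\text{for good }j. \tag{13}$$

The main claim of this step is that, for every $j\in J$, there is an estimator $\Gamma_j$ with

$$R(\Gamma_j,\beta)\le m-\frac{\gamma^2}{64}\,m\,P_j^{1/(2p)}\quad\text{for every }\beta. \tag{14}$$

We drop the index $j$ while proving it.

*(a) A projection.* By *(G1)*, the sum of $\mathcal C$ and a closed ball of $H$ is closed, so $\mathcal C+H$ is Borel. For $f\in\mathcal C+H$, let $h(f)$ be the element of smallest $H$-norm in the closed convex set

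$$M_f=\{h\in H:\ f-h\in\mathcal C\}.$$

Put $h(f)=0$ elsewhere. The function $|h(\cdot)|_H$ is Borel by the same closedness. Hence $h$ has a Borel graph and is Borel.

For $f\in\mathcal C+H$ and $k\in H$ we have $M_{f+k}=k+M_f$. Thus $h(f+k)=k+\Pi(-k)$, where $\Pi$ is the projection of $H$ onto $M_f$. Both $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive. Therefore, for every $f$,

$$k\mapsto h(f+k)\quad\text{and}\quad k\mapsto k-h(f+k)\quad\text{are 1-Lipschitz from }H\text{ to }H. \tag{15}$$

In particular $|h(y)|_H$ has moments of all orders.

*(b) The projection does not increase the stochastic error.* Put $\bar y=y-h(y)$ and $\bar T=A\bar y+b$. We claim that

$$\|\bar T-\mathbb E\bar T\|_p\le a. \tag{16}$$

We use a known comparison argument (see Hargé [2004]). Let $F:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz, and let $B,B'$ be independent Brownian motions in $\mathbb R^d$. The Clark–Ocone formula gives $F(B_1)-\mathbb EF(B_1)=\int_0^1Q_u\,dB_u$, with matrices $Q_u$ of operator norm at most 1. By Lévy's theorem,

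$$\int_0^1Q_u\,dB_u+\int_0^1(\mathrm{Id}-Q_uQ_u^{\top})^{1/2}\,dB_u'$$

is standard normal. Its conditional expectation given $B$ is the first integral. Hence $\mathbb E\Phi(F(B_1)-\mathbb EF(B_1))\le\mathbb E\Phi(B_1)$ for every nonnegative convex $\Phi$.

Now let $Z_d=\sum_{k\le d}g_ke_k$, let $\Pi_d$ be the orthogonal projection of $H$ onto the span of $e_1,\dots,e_d$, and set

$$F_d=Z_d-\Pi_d\,\mathbb E[h(y)\mid g_1,\dots,g_d].$$

By (15), $F_d$ is a 1-Lipschitz function of $(g_1,\dots,g_d)$ with values in that span. Thus $\|A(F_d-\mathbb EF_d)\|_p\le\|AZ_d\|_p$. By *(G2)* and martingale convergence, $Z_d\to Z$ and $F_d\to\bar y-\beta$ in $L^p$. This proves (16).

*(c) The estimator.* Set $\Gamma=y$ if $y\notin\mathcal C+H$. Otherwise set

$$\Gamma=\frac{y+\phi\bar T}{1+\phi},\qquad \phi=w^{-2},\qquad w=w_0+\kappa|h(y)|_H,$$

where $w_0=\sqrt{2/\gamma}$ and $\kappa^2=4\sqrt p\,\tau/(\gamma m)$.

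By *(G2)*, $\mathbb P(y\in\mathcal C+H)$ is 0 or 1. If it is 0, both sides of (14) equal $m$. We therefore assume that it is 1, so that $\bar y\in\mathcal C$ almost surely.

Let $\zeta=w-\mathbb Ew$ and $s=(\mathbb Ew)^{-2}\le\gamma/2$. The variable $w$ is $\kappa$-Lipschitz. We can thus choose $C_0$ so that $m>C_0\tau$ implies

$$\|\zeta\|_{4p}\le\gamma/12. \tag{17}$$

*(d) Its risk.* Write $V=y-\bar T=h(y)+u$, where $u=\bar y-\bar T\in K$. By convexity $\mathbb Eu\in K$. Also $s|\mathbb Eh(y)|_H^2\le\kappa^{-2}$. From (12) and $2s\le\gamma$ we get

$$\psi(s\,\mathbb EV)\le\tfrac12\psi(2s\,\mathbb Eh(y))+\tfrac12\psi(2s\,\mathbb Eu)\le\frac{2\sqrt p\,\tau s}{\kappa^2}+\frac s\gamma\,\psi(\gamma\,\mathbb Eu)\le\frac{(1+\gamma)sm}2.$$

Let $\Gamma^s=(y+s\bar T)/(1+s)$. Then

$$(1+s)(\Gamma^s-\beta)=Z-s\,\mathbb EV+s(\bar T-\mathbb E\bar T).$$

Using (16) and $a\le(\frac12-\gamma)m$, we obtain

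$$(1+s)\|\Gamma^s-\beta\|_p\le m+\psi(s\,\mathbb EV)+sa\le(1+s)m-\gamma sm/2.$$

Since $w_0\ge2$ and $\kappa m\ge\tau$, we have $\|V\|\le2m+\tau|h(y)|_H\le mw$. Hence

$$(1+s)\|\Gamma-\Gamma^s\|\le|\phi-s|\,mw=sm\,|\zeta|\,\frac{2w-\zeta}w\le sm\,(2|\zeta|+\zeta^2).$$

By (17), the $L^p$ norm of the right side is at most $\gamma sm/4$. Consequently

$$R(\Gamma,\beta)\le m-\frac{\gamma sm}{4(1+s)}\le m-\frac{\gamma sm}8.$$

On the event $\{y\in\mathcal C\}$ we have $w=w_0$, so that $\mathbb Ew=w_0+|\zeta|$. Taking $L^{4p}$ norms gives $(\mathbb Ew)P^{1/(4p)}\le2w_0$, that is, $P^{1/(2p)}\le8s/\gamma$. This proves (14).

***Step 4: the final estimator.*** Let $J(y)=\{j\in J:y\in\mathcal C_j\}$ and define, pointwise,

$$\underline\beta=\min\Big\{y,\min_{j\in J(y)}(c_j-\rho_j)\Big\},\qquad \overline\beta=\max\Big\{y,\max_{j\in J(y)}(c_j+\rho_j)\Big\}.$$

Both functions equal $y$ if $J(y)$ is empty. Let $\beta^*$ be the pointwise median of $\underline\beta$, $\tilde\beta$ and $\overline\beta$. It is continuous and lies between $y$ and $\tilde\beta$, so it belongs to $C_0(I)$.

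Put $W=\sum_jW_j\mathbf 1\{y\in\mathcal C_j\}$. By (10),

$$\beta-\|Z\|-W\le\underline\beta\le\beta^*\le\overline\beta\le\beta+\|Z\|+W.$$

Hölder's inequality then gives

$$R(\beta^*,\beta)\le m+\frac{\gamma^2}{64}\,\tau\sum_j\omega_jP_j^{1/(2p)}. \tag{18}$$

Let $j$ be good. If $y\in\mathcal C_j$, then $\min\{\tilde\beta,c_j+\rho_j\}\le\beta^*\le\max\{\tilde\beta,c_j-\rho_j\}$, and so

$$\|\beta^*-\beta\|\le\max\{\|\tilde\beta-\beta\|,\ \|c_j-\beta\|-\rho_j\}.$$

If $y\notin\mathcal C_j$, we still have $\|\beta^*-\beta\|\le\max\{\|\tilde\beta-\beta\|,\|Z\|\}$. From (7), (11) and (13),

$$R(\beta^*,\beta)\le2(1+\gamma)R_j+C\tau x_j. \tag{19}$$

Finally, with $\alpha_j=\omega_j\tau/m$, define

$$\hat\beta=\Big(1-\sum_j\alpha_j\Big)\mathbb E[\beta^*\mid y]+\sum_j\alpha_j\Gamma_j.$$

The conditional expectation is an average over $Z'$ and does not involve $\beta$. We apply Jensen's and Minkowski's inequalities. The gains in (14), multiplied by $\alpha_j$, cancel the excess in (18), which proves (4). Moreover $R(\hat\beta,\beta)\le R(\beta^*,\beta)+\tau$, so (19) proves (5). □

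### 3.1 Comments about the Hypotheses and the Bound

**Hypothesis $(H3_{FCM})$:** The construction uses the law of the noise through $m$, $a_j$, $\psi$, $H$ and $Z'$. It requires no stationarity, smoothness or eigenvalue condition.

**Hypothesis *(A1)*:** It holds whenever $I$ is compact and the observed covariates have no common zero. We write $\sigma=\sup_t(\mathbb EZ(t)^2)^{1/2}$.

The statistic $y$ need not be sufficient, but the theorem also applies to generalized least squares. Let $y^*=y-\mathbb E[Z\mid(\epsilon_i-ZX_i)_{i\le n}]$. It is observable, because $\epsilon_i-ZX_i=Y_i-yX_i$. Moreover $y-y^*$ is centered and independent of $y^*$, so replacing $y$ by $y^*$ increases neither $\tau$ nor any $R(T_j,\beta)$. Using $y^*$ therefore preserves (5) and replaces $m$ in (4) by $\|y^*-\beta\|_p\le m$.

**Hypothesis *(A2)*:** One can take $\tau=\sigma$ if all $A_j$ have norm at most 1. This covers ridge estimators with constant or functional parameters, local averages, and their compositions.

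**The factor 2:** Consider $I=[0,1]$, $|X_i|\equiv1$, and noises distributed as $\sqrt n\sum_{k\le d}g_k\varphi_k$, where the continuous functions $\varphi_k$ have disjoint supports and norm 1. Call this model $\mathcal M_d$. In it $\sigma=1$, and the parameters $\lambda=n$ and $\lambda=\infty$ give the ridge estimators $y/2$ and $0$. These two estimators already force the factor 2.

**Proposition 3.2.** *Let $0<D<2$ and $u_d=o(\sqrt{\log d})$. For $d$ large enough, no estimator $\delta$ based on the whole sample of $\mathcal M_d$ satisfies*

$$R(\delta,\beta)\le D\min\{R(y/2,\beta),R(0,\beta)\}+u_d\quad\text{for all }\beta.$$

**Proof.** We use the classical mixture of undetectable spikes (Ingster and Suslina [2003]). Choose $\gamma\in(0,1)$ with $(1-\gamma)^2>D/2$. Put $z=(1-\gamma)\sqrt{2\log d}$ and $\beta_k=z\varphi_k$, and write $Z=\sum_kg_k\varphi_k$.

We have $\|Z-\beta_k\|\le\max\{\|Z\|,z\}+|g_k|$ and $\mathbb E\|Z\|\le\sqrt{2\log(2d)}$. By *(G3)*,

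$$R(y/2,\beta_k)=\tfrac12\|Z-\beta_k\|_p\le\tfrac12\sqrt{2\log d}+C.$$

The likelihood ratio of the uniform mixture of the laws under $\beta_1,\dots,\beta_d$, with respect to the law under $\beta=0$, is $\Lambda=d^{-1}\sum_ke^{zg_k-z^2/2}$. For independent centered variables and $1\le q\le2$, von Bahr and Esseen [1965] proved that $\mathbb E|\sum_k V_k|^q\le2\sum_k\mathbb E|V_k|^q$. Hence

$$\mathbb E_0|\Lambda-1|^{1+\gamma}\le C\,d^{-\gamma}e^{\gamma(1+\gamma)z^2/2}\to0,$$

because $(1+\gamma)(1-\gamma)^2<1$.

Suppose that $\delta$ satisfies the stated inequality for arbitrarily large $d$. Then $R(\delta,0)\le u_d$, so $\mathbb P_0(\|\delta\|\le\gamma z)\to1$. The same holds under the mixture, and therefore under some $\beta_k$ with $k=k(d)$. It follows that

$$R(\delta,\beta_k)\ge(1-o(1))(1-\gamma)^2\sqrt{2\log d}.$$

The assumed inequality bounds this risk by $(D/2+o(1))\sqrt{2\log d}$, a contradiction. □

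**The remainder:** The same proof shows that no estimator has risk $o(\sqrt{\log d})$ at all of $0,\beta_1,\dots,\beta_d$. Taking these functions as constant candidates, we see that the order $\tau\sqrt{\log M}$ given by (5) for $M$ equal weights cannot be improved in general.

A remainder is also needed when the only candidate is 0. This follows from a two-point bound of the type used by Brown and Low [1996].

**Proposition 3.3.** *Assume the general hypotheses, (A1) and $\sigma>0$. For every $x>0$ there is $h\in C_0(I)$ such that, for every estimator $\delta$ based on $y$,*

$$R(\delta,h)\le\sigma x/4\quad\Longrightarrow\quad R(\delta,0)\ge\tfrac18\sigma x\,e^{-x^2}.$$

*In particular, an estimator based on $y$ whose risk never exceeds $m$ has $R(\delta,0)\ge\frac m2e^{-16m^2/\sigma^2}$.*

**Proof.** By *(G1)* there is $h$ with $|h|_H=x$ and $\|h\|=\sigma x$. By Markov's inequality, the event $G=\{\|\delta\|\ge\sigma x/2\}$ has probability at least $1/2$ under $h$. The Cameron–Martin density has second moment $e^{x^2}$, so

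$$\tfrac14\le e^{x^2}\,\mathbb P_0(G)\le e^{x^2}\,\frac{2R(\delta,0)}{\sigma x}.$$

For the last statement take $x=4m/\sigma$. □

### 3.2 Further Results

The whole ridge path can be covered without any logarithmic term.

**Corollary 3.4.** *Under the general hypotheses and (A1), for every $\eta>0$ there is an estimator satisfying (2), with $C$ depending only on $p$ and $\eta$.*

**Proof.** We may assume $\sigma>0$. Fix a small $\gamma>0$. The function $a(\lambda)=\|A_\lambda Z\|_p$ decreases continuously from $m$ to 0. For each integer $l\ge1$ with $l\sigma<m$, let $\lambda_l\in(0,\infty)$ be the smallest $\lambda$ with $a(\lambda)\le l\sigma$. The *estimators of level $l$* are:

- the ridge estimators with parameters $\lambda_l(1+\gamma)^k\le2\lambda_l/\gamma^2$, for $k=0,1,\dots$;
- the estimator $\chi_l\,y$, where $\chi_l=\min\{1,(\gamma S/\lambda_l-1)_+\}$.

Their number $M$ depends only on $\gamma$. Give each the weight $1/(2Ml^2)$, and apply Theorem 3.1 with $\tau=\sigma$ and $\gamma$ in place of $\eta$.

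Fix $\beta$ and $\lambda$. Let $l$ be the smallest positive integer with $R(\hat\beta_\lambda,\beta)\le l\sigma$. If $l\sigma\ge m$, the required bound follows from (4). Otherwise (3) gives $\lambda\ge\lambda_l$ and $\|(1-A_\lambda)\beta\|\le l\sigma$. We show that some estimator of level $l$ has risk at most $(1+2\gamma)l\sigma+C\sigma$.

If $\lambda\le2\lambda_l/\gamma^2$, some parameter $\lambda'$ of level $l$ satisfies $\lambda'\le\lambda\le(1+\gamma)\lambda'$. Then $0\le A_{\lambda'}-A_\lambda\le\gamma A_\lambda(1-A_\lambda)$. By (3), $R(\hat\beta_{\lambda'},\beta)\le(1+2\gamma)R(\hat\beta_\lambda,\beta)$.

If $\lambda>2\lambda_l/\gamma^2$, then $(1+\gamma)A_{\lambda_l}\ge1$ where $\chi_l>0$, and $(1+\gamma)(1-A_\lambda)\ge1$ where $\chi_l<1$. Thus

$$|\chi_ly-\beta|\le\chi_l|Z|+(1-\chi_l)|\beta|\le(1+\gamma)\max\{\|A_{\lambda_l}Z\|,\ l\sigma\},$$

and *(G3)* gives the claim.

The remainder in (5) is $C\sigma\sqrt{\log(2eMl^2)}\le\gamma l\sigma+C'\sigma$. Hence

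$$R(\hat\beta,\beta)\le\big((2+\gamma)(1+2\gamma)+\gamma\big)\,l\sigma+C''\sigma.$$

Since $l\sigma\le R(\hat\beta_\lambda,\beta)+\sigma$, a small enough $\gamma$ gives (2). □

At the price of a larger factor, the norm can be arbitrary.

**Corollary 3.5.** *Let $y=\beta+Z$ in a real separable Banach space, with $Z$ centered Gaussian of known law. Let $T_j=A_jy+b_j$ be a finite or countable family of continuous affine estimators, with weights as in (A3). Suppose that $f(Z)$ and $f(A_jZ)$ have standard deviation at most $\tau$ for every $j$ and every linear functional $f$ of norm at most 1. Then some estimator satisfies (4) and (5) for every $\beta$, with $10$ in place of $2+\eta$ and $C$ depending only on $p$.*

**Proof.** Follow the proof of Theorem 3.1 with $\gamma=1/10$. Steps 2 and 3 are valid for any norm.

In Step 1, replace point evaluations by a norming sequence of functionals, and let $\tilde\beta$ be a candidate $T_i^+$ with smallest $\ell_i$. By (8) and (9),

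$$\|\tilde\beta-\beta\|\le2\ell_j+\|T_j^+-\beta\|\le3.3R_j+\mathcal O_j.$$

In Step 4, let $\mathcal B$ be the union of $\{y\}$ and of the closed balls with center $c_j$ and radius $\rho_j$, over $j\in J(y)$ with $\rho_j\ge0$. Let $\beta^*$ be a point of $\mathcal B$ nearest to $\tilde\beta$, chosen among $y$ and the radial projections onto these balls. By (10), inequality (18) still holds.

For good $j$ we have $\operatorname{dist}(\beta,\mathcal B)\le3R_j+\mathcal O_j$. If $y\notin\mathcal C_j$, this follows from (13). If $y\in\mathcal C_j$ and $\rho_j\ge0$, it follows from (11). If $\rho_j<0$, then $2m-\|Z\|\le2a_j+\|\xi_j\|+2L\tau x_j$, and (6) gives $\|Z\|\le3R_j+\mathcal O_j$.

Therefore $\|\beta^*-\beta\|\le2\|\tilde\beta-\beta\|+\operatorname{dist}(\beta,\mathcal B)\le10R_j+\mathcal O_j$. The proof ends as before. □

## 4 Ill-Posed Designs

Hypothesis *(A1)* can fail when the covariates vanish at a point, as Brownian motions do, or when they decay at infinity. The factor 2 remains attainable by an explicit rule, with a remainder that involves only the variance of the competing ridge estimator.

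For $0<\lambda\le\infty$ and a chosen accuracy $r>0$, put

$$a(\lambda)=\|N_\lambda\|_p,\qquad \sigma(\lambda)=\sup_t\big(\mathbb EN_\lambda(t)^2\big)^{1/2},\qquad v(\lambda)=\sigma(\lambda)\sqrt{\log(e+\sigma(\lambda)/r)}.$$

Define the thresholds $\theta(\lambda)=(1+\eta)\big(a(\lambda)+Lv(\lambda)+r\big)$ and the estimator

$$\check\beta(t)=\operatorname{sign}\Big(\sum_iX_i(t)Y_i(t)\Big)\ \sup_{\lambda>0}\big(|\hat\beta_\lambda(t)|-\theta(\lambda)\big)_+.$$

At each $t$ it equals $\hat\beta_{\hat\lambda(t)}(t)$ for some $\hat\lambda(t)\in(0,\infty]$. It is thus a ridge estimator with a data-driven functional parameter. It need not be continuous, and its loss is still measured in supremum norm.

**Theorem 4.1.** *Assume only the general hypotheses. For $\eta\in(0,1]$ there is $L$, depending only on $p$ and $\eta$, such that for all $r>0$ and all $\beta\in C_0(I)$*

$$R(\check\beta,\beta)\le\inf_{0<\lambda\le\infty}\big\{(2+\eta)R(\hat\beta_\lambda,\beta)+2L\,v(\lambda)\big\}+3r.$$

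**Proof.** We use the fact that soft thresholding above the noise level does not overshoot (Donoho [1995]). Let $\Omega=\sup_\lambda(\|N_\lambda\|-\theta(\lambda))_+$, and fix $\lambda$. At a point where $\sum_iX_iY_i\ge0$,

$$\hat\beta_\lambda-\theta(\lambda)\le\check\beta\le\beta_++\Omega.$$

At such a point $\hat\beta_\lambda\ge0$, so $\beta_+-\beta\le|\hat\beta_\lambda-\beta|$. The other sign is symmetric. Hence

$$\|\check\beta-\beta\|\le\|\hat\beta_\lambda-\beta\|+\theta(\lambda)+\Omega.$$

By (3), it remains to prove that $\|\Omega\|_p\le r$.

Define $\gamma>0$ by $(1+\gamma)^2=1+\eta$. For $l\ge0$ put $r_l=r(1+\gamma)^l$ and

$$\Lambda_l=\{\lambda:\ a(\lambda)+Lv(\lambda)+r\le r_l\}.$$

If $l$ is the first index with $\lambda\in\Lambda_l$, then $\theta(\lambda)\ge(1+\gamma)r_l$. Therefore

$$\Omega\le\sum_{l\ge0}\ \sup_{\lambda\in\Lambda_l}\big(\|N_\lambda\|-(1+\gamma)r_l\big)_+. \tag{20}$$

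Let $L\ge1$ and $\lambda\in\Lambda_l$. Below, $c$ and $C$ do not depend on $L$. We claim that

$$\sigma(\lambda)^2\le\frac{Cr_l^2}{L(l+1)}.$$

If $\sigma(\lambda)\ge r(1+\gamma)^{l/2}$, then $\log(e+\sigma(\lambda)/r)\ge c(l+1)$, and the claim follows from $Lv(\lambda)\le r_l$. Otherwise it follows by multiplying the bounds $\sigma(\lambda)\le r_l(1+\gamma)^{-l/2}$ and $\sigma(\lambda)\le r_l/L$.

Since $\mathbb E\|N_\lambda\|\le r_l$, *(G3)* gives

$$\big\|(\|N_\lambda\|-(1+\gamma)r_l)_+\big\|_p\le Cr_l\,e^{-cL(l+1)}.$$

The norm $\|N_\lambda\|$ is monotone in $\lambda$. By monotone convergence, the same bound holds for the supremum over $\Lambda_l$. Summing in (20) gives $\|\Omega\|_p\le r$ for $L$ large enough. □

Proposition 3.2, with $r=1$, shows that the factor 2 is optimal here too.

The logarithm in $v$ is also needed in general. In the model $\mathcal M_1$ we have $\inf_\lambda R(\hat\beta_\lambda,\beta)\le\sqrt p$ for all $\beta$. Yet for small $r$, Proposition 3.3 with $x^2=\log(1/r)$ shows that every estimator based on $y$ with $R(\delta,0)\le3r$ has risk at least $\frac14\sqrt{\log(1/r)}$ at some $\beta$.

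## 5 Conclusions

For Gaussian noise with known law, the optimal leading factor for imitating the best ridge estimator in supremum norm is 2, up to the stated remainders. Under *(A1)*, every factor above 2 is attained by an estimator that is never worse than least squares, and the same holds for affine families satisfying *(A2)*.

The constants in the remainders were not optimized, and we report no simulations. Bound (2) improves on least squares when $m/\sigma$ is large, and Proposition 3.3 shows that this is necessary for a large improvement by an estimator based on $y$. The cases of unknown covariance and non-Gaussian noise remain open, as does the best factor in Corollary 3.5.
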